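\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fix}{fix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The exact convergence rate and the optimal activation period of opinion dynamics on random switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider opinion dynamics on a large random two-layer network whose first layer is used at every step and whose second layer is added at every $k$th step. The convergence rate is set by the second-largest eigenvalue modulus of a one-period matrix. This matrix is in general not normal, and the Alon--Boppana argument does not give a sharp lower bound for it. For every fixed $k$, we determine the limit of the rate on random lifts of any base network that has an irreducible one-period matrix and no isolated node in its first layer. The proof rests on a general theorem on polynomials in independent random permutation matrices with non-negative matrix coefficients: under irreducibility and a condition on return weights, the nontrivial spectral radius converges to the spectral radius of the free limit. For two independent random regular layers of even degrees $d_1,d_2\geq4$, we compute the limiting rate explicitly and minimize it over $k$. Every optimal period is either one or even, and it beats the Alon--Boppana bound of the first layer. As $d_1/d_2\to\infty$, the optimal period is asymptotic to $\kappa\,(d_1/d_2)^{2/3}$ with $\kappa\approx0.394$. For $d_1=d_2=4$, using the second layer at every other step is asymptotically faster than equal-neighbor averaging on any static $8$-regular network.
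\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

People exchange opinions through several networks, and they use some of them more often than others. Talebi \cite{talebi} modeled this by repeated averaging \cite{degroot} on a two-layer multiplex network. Layer~1 is used at every step, and layer~2 joins it once in every $k$ steps. If $C_k$ is the transition matrix of one period and $\lambda_2(C_k)$ is its second-largest eigenvalue modulus (SLEM), then disagreement decays asymptotically by the factor $\lambda_2(C_k)^{1/k}$ per step.

This identity leaves open how the rate depends on $k$, and which $k$ is best. The simulations in \cite{talebi} show that the answer is not obvious. In one family of random networks, a period of two or three is faster than using layer~2 always or never, and the rate oscillates with the parity of $k$.

For a static random regular network, the rate is known exactly. Friedman's theorem \cite{friedman08} bounds the SLEM from above, and the Alon--Boppana theorem \cite{nilli} gives the matching lower bound by a short local argument. For switching networks, the upper bound follows from the work of Bordenave and Collins \cite{bc}, and the difficulty lies in the lower bound. The matrix $C_k$ is not normal, so large powers of $C_k$ over short time scales do not force large eigenvalues. In this paper we prove the matching lower bound and use it to solve the design problem.

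We obtain four results. (i) For a polynomial in independent random permutation matrices with non-negative matrix coefficients, the nontrivial spectral radius converges to that of the limiting operator, under irreducibility and a condition on return weights (Theorem~\ref{thm:general}). (ii) This determines the limit of $\lambda_2(C_k)$ on random lifts of any base multiplex network with irreducible $C_k$ and no isolated node in layer~1 (Theorem~\ref{thm:lift}). The degrees may be irregular, the layers may overlap, and layer~1 may be disconnected. (iii) For regular layers with no common link in the base, the spectral radius of the limiting operator is given by a scalar condition, which is different for even and odd $k$ (Theorem~\ref{thm:formula}). This gives the limiting rate for two independent uniformly random regular layers of even degrees at least four. (iv) The period that minimizes this rate is finite, is one or even, and grows like the power $2/3$ of the ratio of the degrees (Theorem~\ref{thm:optimal}). Throughout, the number of agents tends to infinity first, with $k$ and the degrees fixed.

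Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:radius} proves the general theorem. Section~\ref{sec:rate} derives the convergence rate and the optimal period, Section~\ref{sec:num} evaluates two examples, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:rel}

Worst-case convergence times of averaging on time-varying graphs are studied in \cite{ot}. For the two-layer model, Talebi \cite{talebi} proves convergence to consensus and analyzes the limit $k\to\infty$ on a fixed network. In a closely related model, Shiu and Naghizadeh \cite{sn} bound the SLEM of one period by the product of the SLEMs of its factors, multiplied by ratios of degrees. For regular layers, such a bound gives a per-step factor that is monotone in $k$, so it cannot detect an intermediate optimum.

Cohen and Maor \cite{cm} showed that permuting an expander between the steps of a walk can reduce the operator norm of the product; see also \cite{ar}. For two centered $*$-free operators, Haagerup and Larsen \cite{hl} showed that the spectral radius of the product is the product of the $L^2$ norms. The same mechanism underlies our formula for even $k$. These results do not bound the eigenvalues of a finite non-normal product from below.

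Bordenave and Collins \cite{bc} proved that the norm of any polynomial in random permutation matrices converges, once the trivial eigenvectors are removed. This gives an upper bound on the spectral radius. A deterministic lower bound cannot hold for general non-normal averaging matrices, since de Bruijn digraphs have bounded degree and SLEM zero. Even for random regular digraphs, the lower bound was recorded as open in \cite{clz}. Recently, He and Huang \cite{hh} established the oriented Kesten--McKay law for such digraphs. The closest result to ours is that of Bordenave and Zhu \cite{bz}, who prove a second eigenvalue lower bound for the directed configuration model by a tangle-free trace method. They note that their proof adapts to convex combinations of independent permutation matrices. In these models a link is traversed in one direction only. In $C_k$, the same links occur in several factors and in both directions, and to our knowledge no sharp lower bound was known in the non-normal case.

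Our proof also uses traces of high powers. It relies on the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{cgtv}, on the Poisson limit for fixed points of words in random permutations \cite{nica,lp}, and on Safin's growth theorem for free groups \cite{safin,ds}. The new step is to replace a high power by a polynomial that is small in every unitary representation and has almost the same trace. This carries the Poisson limit over to powers that are arbitrarily large multiples of the logarithm of the network size.

\section{The random multiplex network}\label{sec:model}

\subsection{The adjacency matrices}

A \emph{base network} is a finite undirected multigraph on the nodes $1,\dots,N$, with link set $\mathcal E=\mathcal E_1\cup\mathcal E_2$. The links in $\mathcal E_\alpha$ form layer $\alpha$, and a link may belong to both layers. Loops are allowed and have two ends. Let $d_{i\alpha}$ be the number of ends of layer-$\alpha$ links at node $i$.

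The \emph{random $m$-lift} has the $Nm$ agents $(i,s)$, $1\leq s\leq m$. Orient each link $e=(i,j)$ arbitrarily, and draw independent uniform permutations $\sigma_e$ of $\{1,\dots,m\}$. Join $(i,s)$ to $(j,\sigma_e(s))$ in the layers that contain $e$. Thus the nodes of the base are types of agents, and a loop of the base creates random links among agents of one type.

In the matrix $\mathcal A_\alpha$, an agent of type $i$ puts weight $1/d_{i\alpha}$ on each of its layer-$\alpha$ neighbors, counted with multiplicity. Its row in the matrix $B$ is the average of its rows in $\mathcal A_1$ and $\mathcal A_2$ if $d_{i2}\geq1$, and its row in $\mathcal A_1$ otherwise.

\subsection{Agents' opinion dynamics}

As in \cite{talebi}, the opinions satisfy $\mathbf x(t)=B\mathbf x(t-1)$ if $k$ divides $t$, and $\mathbf x(t)=\mathcal A_1\mathbf x(t-1)$ otherwise. The one-period matrix is
\[
C_k=B\mathcal A_1^{k-1}.
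\]
We write $C_k^{(m)}$ for this matrix on the $m$-lift, so that $C_k^{(1)}$ belongs to the base. The SLEM is the largest modulus of an eigenvalue after one copy of the eigenvalue one is removed; it is zero for a $1\times1$ matrix.

\begin{assumption}\label{as:base}
Every node of the base has $d_{i1}\geq1$, and $C_k^{(1)}$ is irreducible.
\end{assumption}

For a simple base graph with all $d_{i1}\geq1$, irreducibility holds for every $k$ if the base is connected and each component of layer~1 has an odd cycle \cite[Lemma 1]{talebi}.

The same rules define operators $\mathcal A_1$, $\mathcal A_2$, $B$ and $C_k$ on $\ell^2(\mathcal T)$, where $\mathcal T$ is the universal covering tree of the base. We denote the spectral radius of $C_k$ on $\ell^2(\mathcal T)$ by $r_k$.

\subsection{Polynomials in random permutations}

Let $\F$ be the free group on $\mathcal E$, with identity $o$ and word length $|w|$, and let $d=|\mathcal E|$. A \emph{polynomial} is a finite sum $x=\sum_{w\in\F}x(w)\,w$ with real $N\times N$ coefficients. Its degree is the largest $|w|$ with $x(w)\neq0$, and $x^*=\sum_w x(w)^\top w^{-1}$. We call $x$ \emph{non-negative} if all entries of its coefficients are non-negative.

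Let $\pi_m$ be the representation of $\F$ that sends $e$ to the permutation matrix of $\sigma_e$. The matrix $\sum_w x(w)\otimes\pi_m(w)$ is the direct sum of $\bar x=\sum_wx(w)$ and of its restriction $x_m$ to $\mathbb C^N\otimes\mathbf 1^\perp$. Let $x_\infty$ be the operator on $\ell^2(\{1,\dots,N\}\times\F)$ whose entry from $(i,v)$ to $(j,vw)$ is $x(w)_{ij}$. We use three norms:
\[
\|x\|=\|x_\infty\|,\qquad \|x\|_2^2=\sum_{w,i,j}x(w)_{ij}^2,\qquad \|x\|_{\max}=\sup_\pi\Big\|\sum_wx(w)\otimes\pi(w)\Big\|,
\]
where $\pi$ ranges over all unitary representations of $\F$. We write $\rho(\cdot)$ for the spectral radius, $\tr$ for the trace of an $N\times N$ matrix, and $\Tr$ for the trace of $x_m$. Neither trace is normalized. We use the following published results.
\begin{itemize}
\item[(R1)] For every polynomial $x$, $\|x_m\|\to\|x\|$ in probability \cite{bc}; see also \cite{cgtv}.
\item[(R2)] If $x$ has degree at most $q$, then $\|x\|\leq(q+1)^{3/2}\|x\|_2$. This is Haagerup's inequality \cite{haagerup}, applied to each entry.
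\item[(R3)] There is $\alpha_0>0$ such that $|U^{2j}|\geq(\alpha_0|U|)^j$ for all $j\geq1$ and every finite $U\subset\F$ that contains two non-commuting elements. Here $U^{2j}$ is the set of products of $2j$ elements of $U$ \cite{safin,ds}.
\end{itemize}

\section{Convergence of the Spectral Radius}\label{sec:radius}

In this section, $a$ is a non-negative polynomial such that $\bar a$ is irreducible. Let $|X|$ denote the sum of the entries of a non-negative matrix $X$, and define
\[
r=\rho(a_\infty),\qquad r_{\rm loc}=\sup_{w\in\F}\ \limsup_{\ell\to\infty}|a^\ell(w)|^{1/\ell},\qquad r_{\rm ret}=\limsup_{\ell\to\infty}\big(\tr a^\ell(o)\big)^{1/\ell}.
\]
Then $r_{\rm ret}\leq r_{\rm loc}\leq r$. The Alon--Boppana argument gives the lower bound $r_{\rm ret}$ for $\rho(a_m)$, and our aim is to reach $r$. We will show that $\Tr a_m^\ell$ has Gaussian fluctuations of size $r^\ell$, up to powers of $\ell$, when $\ell$ is any fixed multiple of $\log m$.

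We regard $a^\ell(w)_{ij}$ as the total weight of the $\ell$-step paths from $(i,o)$ to $(j,w)$, and call $w$ the label of such a path. Let
\[
S=\{w\in\F:\ a^\ell(w)_{11}>0\text{ for some }\ell\geq0\}.
\]
The first lemma shows that no single label has weight comparable to $r^\ell$.

\begin{lemma}\label{lem:gap}
If $r_{\rm loc}<r$ and $S$ contains two non-commuting elements, then there are $r'<r$ and $C$ such that $|a^\ell(w)|\leq C\,(r')^\ell$ for all $\ell$ and $w$.
\end{lemma}

\begin{proof}
Let $t_*=1/r$ and $G_t(w)=\sum_{\ell\geq0}t^\ell a^\ell(w)$. For each $w$, this series is finite and continuous on $[0,1/r_{\rm loc})$, an interval that contains $t_*$.

\textit{Step 1 (decay at $t_*$).} Let $f_t(w)=G_t(w)_{11}/G_t(o)_{11}$. This is the generating function of the paths from $(1,o)$ that stop at their first visit to $(1,w)$. Keeping only those paths to $(1,vw)$ that visit $(1,v)$ gives $f_t(vw)\geq f_t(v)f_t(w)$. For $t<t_*$, the series $\sum_\ell t^\ell a_\infty^\ell$ converges in norm, so $f_t\in\ell^2(\F)$.

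Fix non-commuting $g,g'\in S$ and $0<\delta<\min\{f_{t_*}(g),f_{t_*}(g')\}$. Let $U\supset\{g,g'\}$ be a finite set on which $f_{t_*}>\delta$. By continuity, $f_t>\delta$ on $U$ for some $t<t_*$. By (R3),
\[
\|f_t\|_2^2\geq\delta^{4j}|U^{2j}|\geq(\delta^4\alpha_0|U|)^j\qquad\text{for all }j,
\]
so $|U|\leq\alpha_0^{-1}\delta^{-4}$. Hence $G_{t_*}(w)_{11}\to0$ as $|w|\to\infty$. By irreducibility, we can fix paths from type $1$ to type $i$ and from type $i$ to type $1$, with labels $p_i$ and $q_i$. Then $G_{t_*}(w)_{ij}\leq C\,G_{t_*}(p_iwq_j)_{11}$, so $|G_{t_*}(w)|\to0$ as well.

\textit{Step 2 (beyond $t_*$).} Let $D$ be the degree of $a$, and let $n_D$ be the number of $h\in\F$ with $|h|\leq D$. Suppose that $w=uv$ without cancellation. The Cayley graph of $\F$ is a tree, so every path from $o$ to $w$ comes within distance $D$ of $u$. Therefore
\begin{equation}\label{eq:submult}
|G_t(w)|\leq\sum_{|h|\leq D}|G_t(uh)|\,|G_t(h^{-1}v)|.
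\end{equation}
By Step 1, there is an integer $R>D$ such that $|G_{t_*}(u')|<1/n_D$ whenever $R-D\leq|u'|\leq R+D$. These finitely many inequalities persist for some $t\in(t_*,1/r_{\rm loc})$. For $|w|\geq R$, apply \eqref{eq:submult} with $|u|=R$. It gives $|G_t(w)|\leq\max_{|w'|<|w|}|G_t(w')|$. By induction, $|G_t(w)|$ is bounded in $w$, and the lemma follows with $r'=1/t$. \qed
\end{proof}

We next describe the fluctuations of traces. For a conjugacy class $K\neq\{o\}$ of $\F$, put $\chi_x(K)=\sum_{w\in K}\tr x(w)$. Let $\fix_m(K)$ be the number of fixed points of $\pi_m(w)$ for $w\in K$, and define
\begin{equation}\label{eq:Z}
Z_m(x)=\Tr x_m-(m-1)\tr x(o)=\sum_K\chi_x(K)\big(\fix_m(K)-1\big).
\end{equation}
Let $\mathcal P$ be a set of cyclically reduced representatives, up to conjugacy and inversion, of the nontrivial elements that are not proper powers. Every $K$ equals $[v^n]$ for a unique $v\in\mathcal P$ and a unique integer $n\neq0$. Let $Y_{v,j}$, for $v\in\mathcal P$ and $j\geq1$, be independent Poisson variables with mean $1/j$. Define $Z_\infty(x)$ by replacing $\fix_m([v^n])$ with $\sum_{j\mid n}jY_{v,j}$ in \eqref{eq:Z}.

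The following lemma applies the method of \cite{cgtv} to powers of a trace. Its first step is classical \cite{nica,lp}.

\begin{lemma}\label{lem:transfer}
For each integer $p\geq1$ there is a constant $C_p$, depending only on $p$, $N$ and $d$, with the following property. If $x$ has degree at most $q$, where $q\geq1$, and $m\geq C_pq^2$, then
\[
|\E Z_\infty(x)^p|\leq C_pq^{4p}\|x\|_{\max}^p,\qquad |\E Z_m(x)^p-\E Z_\infty(x)^p|\leq\frac{C_pq^{4p+4}}m\|x\|_{\max}^p.
\]
\end{lemma}

\begin{proof}
\textit{Step 1 (the Poisson limit).} Take nontrivial cyclically reduced words $w_1,\dots,w_p$ of total length at most $Q$. View each as a cycle with edges labeled by generators. Sorting tuples of fixed points by the coincidences among their trajectories gives, for $m\geq Q$,
\begin{equation}\label{eq:quot}
\E\prod_{i=1}^p\fix_m([w_i])=\sum_\Gamma\frac{(m)_{V(\Gamma)}}{\prod_{e\in\mathcal E}(m)_{E_e(\Gamma)}}.
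\end{equation}
Here $(m)_j$ is the falling factorial. The sum is over the quotients $\Gamma$ of the disjoint union of the cycles in which no vertex has two outgoing or two incoming edges with the same label. Such a quotient has $V(\Gamma)$ vertices and $E_e(\Gamma)$ edges labeled $e$. All its degrees are at least two, so $V(\Gamma)\leq\sum_eE_e(\Gamma)\leq Q$. In particular, \eqref{eq:quot} is bounded in $m$.

By the same count, the graph of the permutations contains a given subgraph with more edges than vertices with probability $O(1/m)$. So, with probability tending to one, the trajectory of each fixed point of $v^n$ is a simple cycle labeled $v^j$ with $j\mid n$, and each such cycle contributes $j$ fixed points. The expected number of cycles labeled $v^j$ tends to $1/j$. In the joint factorial moments of these numbers, only vertex-disjoint families contribute in the limit. Hence the numbers converge jointly in law to the $Y_{v,j}$. Since all moments \eqref{eq:quot} are bounded, $\E Z_m(x)^p\to\E Z_\infty(x)^p$ for fixed $x$.

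\textit{Step 2 (the rate).} Assume $\|x\|_{\max}=1$. Put $Q=pq$ and $g(u)=\prod_{j=1}^{Q-1}(1-ju)^d$. By \eqref{eq:quot}, there is a real polynomial $f$ in one variable, of degree at most $(d+1)Q$, such that
\[
\E Z_m(x)^p=f(1/m)/g(1/m)\quad(m\geq Q),\qquad f(0)=\E Z_\infty(x)^p.
\]
Let $h(u)=u^pf(u)$, which has degree at most $\Delta=(d+2)Q$. Since $|Z_m(x)|\leq2Nm$, we have $|h(1/m)|\leq(2N)^p$ for all $m\geq Q$.

Let $M=2\Delta^2$ and $I=[0,1/M]$. Markov's inequality for polynomials gives $\sup_I|h^{(j)}|\leq M^{2j}\sup_I|h|$. Every point of $I$ is within $1/(2M^2)$ of a point $1/m\in I$. Hence $\sup_I|h|\leq(2N)^p+\frac12\sup_I|h|$, that is, $\sup_I|h|\leq2(2N)^p$. Taylor's formula for $h$ now gives
\[
|f(0)|\leq2(2N)^pM^{2p},\qquad|f(u)-f(0)|\leq2(2N)^pM^{2p+2}u\quad(u\in I).
\]
Finally, $1\geq g(u)\geq1-dQ^2u\geq\frac12$ on $I$, and both claims follow. \qed
\end{proof}

The centered limit $\widetilde Z(x)=Z_\infty(x)-\E Z_\infty(x)$ is linear in $x$, and
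\begin{equation}\label{eq:alpha}
\widetilde Z(x)=\sum_{v,j}\alpha_x(v,j)\Big(Y_{v,j}-\frac1j\Big),\qquad\alpha_x(v,j)=j\sum_{n\neq0,\ j\mid n}\chi_x([v^n]).
\end{equation}
Its cumulant of order $p\geq2$ is $\sum_{v,j}\alpha_x(v,j)^p/j$. If $x$ has degree at most $q$, then only $j,|n|\leq q$ occur, and the Cauchy--Schwarz inequality gives $\sum\alpha_x(v,j)^2\leq2q^4\|\chi_x\|_2^2$. Expressing moments through cumulants, we obtain
\begin{equation}\label{eq:Lp}
\|\widetilde Z(x)\|_{L^p}\leq C_p'\,q^2\|\chi_x\|_2\qquad\text{for even }p.
\end{equation}

A conjugacy class contains exponentially many words of a given length, so $\chi_x$ is not controlled by $\|x\|$ up to a power of the degree. For products it can be controlled by rotating the factors. Related arguments appear in \cite{friedman03,cgtv}.

\begin{lemma}\label{lem:rotate}
Let $x=b_1\cdots b_n$, where the $b_i$ are non-negative polynomials of degree at most $D$. Let $x^{(1)},\dots,x^{(n)}$ be the products obtained by cyclic rotation of the factors. Then
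\[
\|\chi_x\|_\infty\leq n\,n_D\max_{i,w}\tr x^{(i)}(w),\qquad\|\chi_x\|_2\leq n\,n_DN\prod_{i=1}^n\|b_i\|.
\]
\end{lemma}

\begin{proof}
Choose a cyclically reduced word $w_K$ in each class $K$. The number $\chi_x(K)$ is the sum of $\tr\big(b_1(g_1)\cdots b_n(g_n)\big)$ over all $(g_1,\dots,g_n)$ whose product lies in $K$. For one such term, write $g_1\cdots g_n=u_0^{-1}w_Ku_0$. Extend $(g_t)$ periodically, and define $u_t=u_{t-1}g_t$ for $t\in\mathbb Z$. Then $u_{t+n}=w_Ku_t$.

As $w_K$ is cyclically reduced, $u_{tn}$ and $u_{-tn}$ begin with different letters for large $t$. Hence some $u_t=h$ has $|h|\leq D$, and $g_{t+1}\cdots g_{t+n}=h^{-1}w_Kh$. The trace is cyclic and all terms are non-negative, so
\[
0\leq\chi_x(K)\leq\sum_{i=1}^n\sum_{|h|\leq D}\tr x^{(i)}(h^{-1}w_Kh).
\]
This gives the first bound. For fixed $h$, the map $K\mapsto h^{-1}w_Kh$ is injective, and the function $w\mapsto\tr x^{(i)}(w)$ has $\ell^2$ norm at most $N\|x^{(i)}\|$. This gives the second bound. \qed
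\end{proof}

Lemma~\ref{lem:transfer} is too weak for $x=a^\ell$, because $\|a^\ell\|_{\max}$ can be exponentially larger than $r^\ell$. We therefore construct a substitute.

\begin{lemma}\label{lem:surrogate}
Let $r=1$, $A>0$ and $\eta\in(0,1)$, and let $\ell=\ell(m)\leq A\log m$. There are polynomials $x$, depending on $m$, of degree $O(\log^2m)$, such that
\[
\|x\|_{\max}=O(m^\eta),\qquad\|\chi_x-\chi_{a^\ell}\|_2=O(1/m),\qquad\mathbb P\big(|\Tr x_m-\Tr a_m^\ell|\leq1/m\big)\to1.
\]
\end{lemma}

\begin{proof}
Since $\|a^s\|^{1/s}\to1$, we can fix $s$ such that $\Lambda=20\|a^s\|$ satisfies $A\log\Lambda\leq\eta s$. Put $b=a^s/\Lambda$, so that $\|b\|=1/20$. Write $\ell=js+i$ with $0\leq i<s$. Then $a^\ell=\Lambda^ja^ib^j$ and $\Lambda^j\leq m^\eta$.

Fix a positive integer $L\geq\|b\|_{\max}^2$, let $J=\lceil4\log m\rceil$, and define
\[
\psi(u)=\sum_{t<J}\binom{JL}t\Big(\frac uL\Big)^t\Big(1-\frac uL\Big)^{JL-t},\qquad x=\Lambda^ja^i\big(b\,\psi(b^*b)\big)^j.
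\]
The degree of $x$ is $O(\log^2m)$. For $0<u\leq L$, we have $\psi(u)=\mathbb P(X<J)$, where $X$ is binomial with parameters $JL$ and $u/L$. Thus $0\leq\psi(u)\leq1$ and $\psi(u)\leq J\,\E(1+X)^{-1}\leq1/u$. Hence $u\psi(u)^2\leq1$ on $[0,L]$. It follows that $\|b\,\psi(b^*b)\|_{\max}\leq1$ and $\|x\|_{\max}=O(m^\eta)$.

Write $1-\psi(u)=\sum_t\beta_tu^t$ and let $\theta=1/100$. The complementary binomial sum gives
\[
\sum_t|\beta_t|\theta^t\leq e^{J\theta}\sum_{t\geq J}\frac{(J\theta)^t}{t!}\leq(\theta e^{1+\theta})^J\leq m^{-4}.
\]
Expanding $x$, we obtain $x-a^\ell=\sum_\omega\gamma_\omega\,a^i\omega$. Here each $\omega$ is a product of $|\omega|=O(\log^2m)$ factors equal to $b$ or $b^*$, and
\[
\sum_\omega|\gamma_\omega|\,10^{-|\omega|}\leq\Lambda^j\big((1+m^{-4})^j-1\big)=O(m^{-3}).
\]
The bound on $\chi_x-\chi_{a^\ell}$ follows by applying Lemma~\ref{lem:rotate} to each $a^i\omega$, whose factors have bounded degree. By (R1), $\|b_m\|\leq1/10$ with probability tending to one. On this event $\|x_m-a_m^\ell\|=O(m^{-3})$, which gives the last claim. \qed
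\end{proof}

We can now prove the general theorem.

\begin{theorem}\label{thm:general}
Let $a$ be a non-negative polynomial such that $\bar a$ is irreducible. Suppose that $r_{\rm loc}<r$ or $r_{\rm ret}=r$; this holds in particular if $r_{\rm loc}=r_{\rm ret}$. Then
\[
\rho(a_m)\to\rho(a_\infty)\qquad\text{in probability as }m\to\infty.
\]
\end{theorem}

\begin{proof}
For each $s$, (R1) gives $\rho(a_m)\leq\|a_m^s\|^{1/s}\to\|a^s\|^{1/s}$ in probability. Letting $s\to\infty$ proves the upper bound. It remains to prove the lower bound.

\textit{Step 1 (two degenerate cases).} Suppose that $r_{\rm ret}=r$. For fixed $\ell$, the variable $Z_m(a^\ell)$ has bounded moments. Hence
\[
N\rho(a_m)^\ell\geq\frac{\Tr a_m^\ell}{m-1}\to\tr a^\ell(o)\quad\text{in probability},
\]
and the lower bound follows by letting $\ell\to\infty$ along a suitable sequence.

Suppose next that all elements of $S$ commute, so that $S$ lies in a cyclic group $\langle v\rangle$. Take path labels $p_i,q_i$ as in Lemma~\ref{lem:gap}. If $a(w)_{ij}>0$, then $p_iwp_j^{-1}=(p_iwq_j)(p_jq_j)^{-1}\in\langle v\rangle$. So conjugation by $\mathrm{diag}(p_1,\dots,p_N)$ turns $a$ into $P(v)$, where $P$ is a matrix Laurent polynomial with $P(1)=\bar a$. On $\mathbf 1^\perp$, every permutation matrix has an eigenvalue $\zeta\in\{1,e^{2\pi\mathrm i/m}\}$. Hence $\rho(a_m)\geq\rho(P(\zeta))\to\rho(\bar a)$. Finally, $\rho(\bar a)\geq r$ because $\|a^\ell\|\leq|\bar a^\ell|$.

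In the remaining case Lemma~\ref{lem:gap} applies. We scale $a$ so that $r=1$. Fix $\varepsilon>0$, let $\mathcal B_m$ be the event $\{\rho(a_m)\leq e^{-\varepsilon}\}$, and suppose that $\limsup_m\mathbb P(\mathcal B_m)=\delta>0$.

\textit{Step 2 (the choice of the power).} Let $\ell_0=\lceil2\varepsilon^{-1}\log m\rceil$. Since $\|a^{\ell_0}\|\geq1$, (R2) shows that one of the functions $w\mapsto a^{\ell_0}(w)_{ij}$ has $\ell^2$ norm at least $c\,\ell_0^{-3/2}$, with $c>0$ independent of $m$. Append a fixed path of fewer than $N$ steps from type $j$ to type $i$. This yields $\ell\in[\ell_0,\ell_0+N)$ with
\begin{equation}\label{eq:l2}
\sum_w\big(\tr a^\ell(w)\big)^2\geq c'\ell^{-3}.
\end{equation}
On $\mathcal B_m$, we have $|\Tr a_m^\ell|\leq Nme^{-\varepsilon\ell}\leq N/m$.

\textit{Step 3 (the limit is Gaussian).} Let $\varsigma^2$ be the variance of $\widetilde Z(a^\ell)$. Keep only the terms $j=1$ in \eqref{eq:alpha}. By non-negativity,
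\[
\varsigma^2\geq\sum_K\chi_{a^\ell}(K)^2\geq\sum_{w\neq o}\big(\tr a^\ell(w)\big)^2\geq\tfrac12c'\ell^{-3}
\]
for large $m$, where the last step uses \eqref{eq:l2} and Lemma~\ref{lem:gap}. By Lemmas~\ref{lem:gap} and~\ref{lem:rotate}, the largest coefficient $\alpha_*=\max_{v,j}\alpha_{a^\ell}(v,j)$ is $O(\ell^3(r')^\ell)$ with $r'<1$. For $p\geq3$, the $p$th cumulant of $\widetilde Z(a^\ell)/\varsigma$ lies between $0$ and $(\alpha_*/\varsigma)^{p-2}$, which tends to zero. So all moments of $\widetilde Z(a^\ell)/\varsigma$ converge to those of the standard Gaussian law.

\textit{Step 4 (transfer to finite $m$).} Fix an even $p\geq2$, and take $x$ from Lemma~\ref{lem:surrogate} with $\eta=1/(2p)$. Lemma~\ref{lem:transfer} and the binomial theorem give, for $t\leq p$,
\[
\E\big(Z_m(x)-\E Z_\infty(x)\big)^t=\E\widetilde Z(x)^t+O(m^{-1/2+o(1)}).
\]
By \eqref{eq:Lp}, $\|\widetilde Z(x)-\widetilde Z(a^\ell)\|_{L^p}\leq m^{-1+o(1)}$. Since $1/\varsigma=O(\log^{3/2}m)$, the first $p$ moments of
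\[
X_m=\big(Z_m(x)-\E Z_\infty(x)\big)/\varsigma
\]
converge to the Gaussian ones.

\textit{Step 5 (contradiction).} On $\mathcal B_m$, outside an event of vanishing probability, $|\Tr x_m|\leq(N+1)/m$. By \eqref{eq:Z}, $X_m$ then lies in a deterministic interval of length $o(1)$. The sequence $X_m$ is tight, so it has a subsequential limit law with an atom of mass at least $\delta$. The first $p-1$ moments of this law are Gaussian. We have such a law for every even $p$. As $p\to\infty$, these laws converge to the Gaussian law by the method of moments, and their distribution functions converge uniformly. This is incompatible with atoms of mass $\delta$. Hence $\mathbb P(\mathcal B_m)\to0$. \qed
\end{proof}

If $a$ involves only the generators $e$, and neither their inverses nor $o$, then $r_{\rm loc}=0$. So Theorem~\ref{thm:general} applies to random lifts of every strongly connected weighted digraph. For $N=1$, this recovers the case of convex combinations of permutation matrices mentioned in \cite{bz}.

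\section{Convergence Rate}\label{sec:rate}

\subsection{General multiplex networks}

We now apply Theorem~\ref{thm:general} to the one-period matrix. The condition on return weights holds because layer~1 is always available.

\begin{theorem}\label{thm:lift}
Fix $k\geq1$ and a base network that satisfies Assumption~\ref{as:base}. Then
\[
\lambda_2\big(C_k^{(m)}\big)\to\max\big\{\lambda_2\big(C_k^{(1)}\big),\,r_k\big\}\qquad\text{in probability as }m\to\infty.
\]
\end{theorem}

\begin{proof}
Label a step along a link $e$ by $e$ or $e^{-1}$, according to its direction. This defines a non-negative polynomial $a$ with $\bar a=C_k^{(1)}$ and $C_k^{(m)}\cong\bar a\oplus a_m$. Joining $(i,v)$ to $(j,ve)$ for each link $e=(i,j)$ gives a disjoint union of copies of $\mathcal T$. Hence $\rho(a_\infty)=r_k$. By Theorem~\ref{thm:general}, it suffices to prove $r_{\rm loc}\leq r_{\rm ret}$.

An entry of $a^\ell(w)$ is zero or is the total weight of the walks of $\ell k$ steps between two fixed vertices of $\mathcal T$. Step $t$ uses $B$ if $t\equiv1\pmod k$, and $\mathcal A_1$ otherwise. Every step crosses a link. At every time, each layer-1 link has weight at least some $\beta>0$ in both directions. In particular, $\beta^k\leq r_{\rm ret}\leq1$.

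Let $R$ be the total weight of the walks from a vertex $v$ to itself during the steps $t_0+1,\dots,t_0+n$. We claim that
\begin{equation}\label{eq:closed}
R\leq\beta^{-3k}r_{\rm ret}^{n/k}.
\end{equation}
We may assume that $0\leq t_0<k$, and that $n$ is even since $\mathcal T$ is a tree. Choose $0\leq t_1<2k$ such that $2k$ divides $t_0+n+t_1=:\ell'k$. Extend each walk by $t_0$ steps before it and $t_1$ steps after it, going back and forth along one layer-1 link at $v$. As $t_0+t_1$ is even, the extended walks are closed. So $\beta^{3k}R\leq a^{\ell'}(o)_{ii}$ for some $i$. The sequence $a^\ell(o)_{ii}$ is supermultiplicative, so $a^{\ell'}(o)_{ii}\leq r_{\rm ret}^{\ell'}$. This proves \eqref{eq:closed}.

Now consider a walk between two vertices at distance $\Delta$. Cut it at its last visits to the vertices of the geodesic. This leaves $\Delta+1$ closed walks and $\Delta$ single steps. By \eqref{eq:closed}, the total weight of such walks of length $\ell k$ is at most
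\[
(\ell k+1)^\Delta\beta^{-3k(\Delta+1)}r_{\rm ret}^{\ell-\Delta/k}.
\]
Hence $r_{\rm loc}\leq r_{\rm ret}$. \qed
\end{proof}

The proof applies without change to any periodic pattern of activations of layer~2, provided that the one-period matrix of the base is irreducible.

\subsection{Regular layers}

For the rest of the paper, assume that $d_{i1}=d_1\geq3$ and $d_{i2}=d_2\geq2$ for all $i$, and that $\mathcal E_1\cap\mathcal E_2=\emptyset$. Then $r_k$ depends only on $d_1$, $d_2$ and $k$. The spectral measure of $\mathcal A_1$ at any vertex of $\mathcal T$ is the Kesten--McKay law \cite{mckay},
\[
d\mu(x)=\frac{d_1\sqrt{\lambda^2-x^2}}{2\pi(1-x^2)}\,dx\quad\text{on }[-\lambda,\lambda],\qquad\lambda=\frac{2\sqrt{d_1-1}}{d_1}.
\]
By the Alon--Boppana theorem, every large $d_1$-regular network has SLEM at least $\lambda-o(1)$.

\begin{theorem}\label{thm:formula}
For regular layers as above, the following hold.
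\begin{enumerate}
\item[(i)] If $k$ is even, then $r_k$ is the unique $z>\lambda^k/2$ such that
\begin{equation}\label{eq:even}
\int\frac{x^{2k-2}}{(2z-x^k)^2}\,d\mu(x)=d_2.
\end{equation}
\item[(ii)] If $k$ is odd, then $r_k$ is the infimum of the numbers $z$ for which some $\xi\in(0,1)$ satisfies
\begin{equation}\label{eq:odd}
2z\geq\lambda^k+\xi\lambda^{k-1}\qquad\text{and}\qquad\int\frac{x^{k-1}}{2z-x^k-\xi x^{k-1}}\,d\mu(x)\leq\frac{d_2\,\xi}{1-\xi^2}.
\end{equation}
Such a $\xi$ exists for every $z>r_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\mathcal T$ we have $2C_k=\mathcal A_1^k+\mathcal A_2\mathcal A_1^{k-1}$, so $r_k\geq\lambda^k/2$ by non-negativity. For $z>\lambda^k/2$, let $h(x)=x^{k-1}/(2z-x^k)$. The operator $H=h(\mathcal A_1)$ has non-negative entries. Define, entrywise,
\[
R=\sum_{\ell\geq0}z^{-\ell}C_k^\ell,\qquad W=\sum_{j\geq0}H(\mathcal A_2H)^j.
\]
Grouping the terms of $R$ by the number of factors $\mathcal A_2$ gives
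\begin{equation}\label{eq:RW}
R=2z\,(2z-\mathcal A_1^k)^{-1}(I+\mathcal A_2W),\qquad\mathcal A_1^{k-1}R=2zW.
\end{equation}
The entries of $W$ are sums over \emph{alternating walks}. Such a walk alternates between jumps inside a component of layer~1, weighted by $H$, and steps along layer-2 links, of weight $1/d_2$. It begins and ends with a jump.

(i) For even $k$, the function $h$ is odd, so $H$ has zero diagonal. An alternating walk therefore never recrosses a layer-2 link, and it is determined by its endpoints. Let $M=\int h^2d\mu$, the squared $\ell^2$ norm of a column of $H$. Each column of $W$ then has squared norm $\sum_{j\geq0}M(M/d_2)^j$.

If $z>r_k$, then $W$ is bounded by \eqref{eq:RW}, so $M<d_2$. Conversely, if $M<d_2$, then the columns of $R$ are square-summable by \eqref{eq:RW}. The columns of $C_k^\ell$ then have norm $O(z^\ell)$, and (R2) gives $r_k\leq z$. As $z$ increases from $\lambda^k/2$, the number $M$ decreases continuously and strictly from $\infty$ to $0$. This proves (i).

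(ii) For odd $k$ we have $h\geq0$, and its maximum on $[-\lambda,\lambda]$ is $h(\lambda)$. Fix a vertex $v$ and a layer-2 link at $v$. Let $\gamma>0$ be the weight of the closed alternating walks at $v$ that avoid this link, and put $\xi_0=\gamma/d_2$. By symmetry, the excursions that cross any given layer-2 link and end on first recrossing it have total weight $\xi_0/d_2$. Summing over the excursions out of the layer-1 component of $v$ gives
\[
W(v,v)=g(\xi_0),\qquad\text{where }g(\xi)=\sum_{j\geq0}\xi^j\int h^{j+1}d\mu.
\]
Summing only over the excursions across the distinguished link gives $W(v,v)=\sum_{j\geq0}\gamma^{j+1}(\xi_0/d_2)^j=\sum_{j\geq0}d_2\xi_0^{2j+1}$. If $z>r_k$, then $W(v,v)$ is finite. Hence $\xi_0<1$ and $\xi_0h(\lambda)\leq1$, and \eqref{eq:odd} holds with $\xi=\xi_0$.

Conversely, suppose that $\xi$ satisfies \eqref{eq:odd}, whose integral equals $g(\xi)$. In the layer-1 component of $v$, replace the excursions across each layer-2 link by a loop of weight $\xi/d_2$. Let $\Psi(\xi)$ be the weight of the closed alternating walks at $v$ that avoid the distinguished loop. Then $\Psi$ is increasing, and
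\[
g(\xi)=\sum_{j\geq0}\Psi(\xi)^{j+1}(\xi/d_2)^j.
\]
So \eqref{eq:odd} forces $\Psi(\xi)\leq d_2\xi$. Let $\gamma_n$ be the part of $\gamma$ that comes from walks staying within $n$ layer-2 links of $v$. Then $\gamma_0=\Psi(0)$ and $\gamma_{n+1}=\Psi(\gamma_n/d_2)$. By induction $\gamma_n\leq d_2\xi$ for all $n$. Hence $\xi_0\leq\xi$ and $W(v,v)<\infty$.

Finally, let $P=\mathcal A_1^{(k-1)/2}$ and $T=PBP$. The operator $T$ is self-adjoint, and $r_k=\rho(BP^2)=\|T\|$. By \eqref{eq:RW}, $2zW=\sum_\ell z^{-\ell}PT^\ell P$, so $\sum_\ell z^{-\ell}T^\ell(v',v')<\infty$ for some vertex $v'$. The spectral measure of $T$ is the same at all vertices, so $\limsup_\ell T^\ell(v',v')^{1/\ell}=\|T\|$. Thus $z\geq r_k$. \qed
\end{proof}

We write $\varrho_k=r_k^{1/k}$. This is the limiting per-step factor whenever $\lambda_2(C_k^{(1)})\leq r_k$, as in the following case.

\begin{corollary}\label{cor:uniform}
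Let $d_1,d_2\geq4$ be even. Let the two layers be independent, uniformly random simple graphs on $m$ agents, regular of degrees $d_1$ and $d_2$. For every fixed $k$, $\lambda_2(C_k)^{1/k}\to\varrho_k$ in probability.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lift} to the base with one node and $d_\alpha/2$ loops in layer $\alpha$. Each layer of the lift is simple with probability bounded away from zero. Conditioned on this event, it is contiguous to the uniform $d_\alpha$-regular graph \cite{gjkw}. Contiguity passes to independent pairs and preserves convergence in probability. \qed
\end{proof}

\subsection{The optimal activation period}

Call $k$ \emph{optimal} if it minimizes $\varrho_k$. Let $\nu$ be the image of $\mu$ under $x\mapsto x/\lambda$, and put $y_k=2r_k/\lambda^k\geq1$, so that
\begin{equation}\label{eq:rho}
\varrho_k=\lambda\,(y_k/2)^{1/k}.
\end{equation}
For even $k$, equation \eqref{eq:even} becomes
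\begin{equation}\label{eq:F}
F_k(y_k)=d_2\lambda^2,\qquad F_k(y)=\int\frac{u^{2k-2}}{(y-u^k)^2}\,d\nu(u).
\end{equation}
The next lemma shows that an odd period $k\geq3$ that improves on layer~1 is always beaten by $k-1$.

\begin{lemma}\label{lem:parity}
If $k\geq3$ is odd and $\varrho_k<\lambda$, then $\varrho_{k-1}<\varrho_k$.
\end{lemma}

\begin{proof}
We have $y_k<2$, so by \eqref{eq:rho} it suffices to show $y_{k-1}\leq y$ for every $y\in(y_k,2)$. Take $\xi$ as in \eqref{eq:odd} for $z=\lambda^ky/2$, and let $\eta=\xi/\lambda$. Then $0<\eta\leq y-1<1$. For $|u|<1$, put $p=u^{k-1}$ and $Y=y-\eta p\geq1$. We first show that
\begin{equation}\label{eq:point}
\eta\,(Y-p^3/Y)\leq\tfrac{13}{16}(y-p)^2.
\end{equation}
Let $\delta=1-p$, $t=y-1-\eta\geq0$ and $s=t+\delta$. Then $Y-1=t+\eta\delta$ and $y-p=\eta+s$. Since $(Y-1)(p-p^3/Y)\geq0$,
\begin{align*}
Y-p^3/Y&\leq(1+p)(Y-1)+1-p^3\\
&\leq(2-\delta)(t+\eta\delta)+3\delta-2\delta^2\ \leq\ 3s+2\delta(\eta-s)-\eta\delta^2.
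\end{align*}
Multiply by $\eta$, and use $2\eta\delta(\eta-s)\leq\frac{13}{16}(\eta-s)^2+\frac{16}{13}(\eta\delta)^2$ and $(\eta\delta)^2\leq\eta s$. The result is at most $(3+\frac3{13})\eta s+\frac{13}{16}(\eta-s)^2\leq\frac{13}{16}(\eta+s)^2$. This proves \eqref{eq:point}.

Let $J=\int p\,(y-p)^{-2}d\nu$. Since $2k-4\geq k-1$, we have $F_{k-1}(y)\leq J$. By \eqref{eq:F}, it remains to show $J\leq d_2\lambda^2$. Symmetrize the integral in \eqref{eq:odd} under $u\mapsto-u$, and use $u^{2k}\geq p^3$ and \eqref{eq:point}. This gives
\[
\frac{d_2\lambda\eta}{1-\xi^2}\geq\frac1\lambda\int\frac p{Y-u^{2k}/Y}\,d\nu\geq\frac{16\,\eta}{13\,\lambda}\,J.
\]
If $\xi^2\leq3/16$, it follows that $J\leq d_2\lambda^2$. If $\xi^2>3/16$, we use instead $p\leq u^2$, $y-p\geq\eta$ and $\int u^2d\nu=d_1/(4d_1-4)\leq3/8$. These give $J\leq3\lambda^2/(8\xi^2)<2\lambda^2\leq d_2\lambda^2$. \qed
\end{proof}

To state the last result, define for $y>1$
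\[
\Phi(y)=\frac1{\sqrt{2\pi}}\sum_{j\geq2}\frac{j-1}{j^{3/2}}\,y^{-j},\qquad\Gamma(y)=\Phi(y)^{-2/3}\log\frac2y.
\]
The function $\Phi$ decreases from $\infty$ to $0$, and $\log\Phi(e^s)$ is convex in $s$. Hence $\log\Gamma(e^s)$ is strictly concave on $(0,\log2)$ and tends to $-\infty$ at both ends. So $\Gamma$ has a unique maximizer $y_*\in(1,2)$. Numerically,
\[
y_*\approx1.404,\qquad\kappa:=\Phi(y_*)^{2/3}\approx0.394,\qquad\Gamma(y_*)\approx0.898.
\]

\begin{theorem}\label{thm:optimal}
Let $d_1\geq3$ and $d_2\geq2$.
\begin{enumerate}
\item[(i)] We have $\varrho_k\geq2^{-1/k}\lambda$ for all $k$. An optimal period $k_*$ exists, and $\varrho_{k_*}<\lambda$.
\item[(ii)] Every optimal period is one or even. If $d_1\geq8d_2$, it is even.
\item[(iii)] As $d_1/d_2\to\infty$, every choice of optimal periods satisfies
\[
k_*\sim\kappa\Big(\frac{d_1}{d_2}\Big)^{2/3},\qquad\log\frac\lambda{\varrho_{k_*}}\sim\Gamma(y_*)\Big(\frac{d_2}{d_1}\Big)^{2/3}.
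\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound is \eqref{eq:rho} with $y_k\geq1$. By dominated convergence, $F_k(2)\to0$. So $y_k<2$, and hence $\varrho_k<\lambda$, for large even $k$. Since $\liminf_k\varrho_k\geq\lambda$, the minimum is attained.

(ii) The first claim follows from (i) and Lemma~\ref{lem:parity}. If $d_1\geq8d_2$, then
\[
\varrho_1\geq\tfrac12\|\mathcal A_2\|=\frac{\sqrt{d_2-1}}{d_2}\geq\frac1{\sqrt{2d_2}}\geq\frac2{\sqrt{d_1}}>\lambda,
\]
so the period one is not optimal.

(iii) Let $R=d_1/d_2\to\infty$. Then $d_1\to\infty$ and $d_2\lambda^2\sim4/R$. The density of $\nu$ is $\frac2\pi\sqrt{1-u^2}\,(1+O(1/d_1))$, uniformly in $u$. So its even moments $M_p$ satisfy $M_p\sim4(2\pi)^{-1/2}p^{-3/2}$ as $p,d_1\to\infty$. Along any even $k\to\infty$, uniformly in $y>1$,
\[
F_k(y)=\sum_{j\geq2}(j-1)\,y^{-j}M_{jk-2}=(4+o(1))\,k^{-3/2}\Phi(y).
\]
With \eqref{eq:rho} and \eqref{eq:F}, this gives
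\begin{equation}\label{eq:scaling}
k=(1+o(1))\big(R\,\Phi(y_k)\big)^{2/3},\qquad\log\frac\lambda{\varrho_k}=(1+o(1))\,R^{-2/3}\,\Gamma(y_k).
\end{equation}
For an even integer $k$ nearest to $\kappa R^{2/3}$, the first relation gives $y_k\to y_*$, and the second gives $R^{2/3}\log(\lambda/\varrho_k)\to\Gamma(y_*)$.

An optimal period $k_*$ is even by (ii), and $y_{k_*}<2$ by (i). Hence $M_{2k_*-2}/4\leq F_{k_*}(2)<d_2\lambda^2\to0$, which forces $k_*\to\infty$. So \eqref{eq:scaling} holds for $k_*$. Optimality gives $\liminf\Gamma(y_{k_*})\geq\Gamma(y_*)$, and therefore $y_{k_*}\to y_*$. Both claims now follow from \eqref{eq:scaling}. \qed
\end{proof}

\section{Numerical examples}\label{sec:num}

For $k\leq2$, the integrals in Theorem~\ref{thm:formula} can be computed from the identity
\[
\int\frac{d\mu(x)}{\zeta-x}=\frac{d_1u}{1-u^2},\qquad\zeta=\frac{u^{-1}+qu}{d_1},\quad q=d_1-1,\quad0<u<q^{-1/2}.
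\]
For $k=1$, we recover the classical formula for the norm of a weighted walk on a tree,
\[
2\varrho_1=\min_{s\geq0}\Big(\sqrt{1+d_1^2s^2}+\sqrt{1+d_2^2s^2}-(d_1+d_2-2)s\Big).
\]
For $k=2$, the substitution $2z=\zeta^2$, $v=u^2$ gives
\[
\varrho_2^2=\frac{(1+qv)^2}{2d_1^2v},\qquad\text{where }v\in(0,1/q)\text{ solves }d_1^3v^2=d_2(1-v)^2(1-q^2v^2).
\]
Table~\ref{tab:ex} evaluates these formulas. In both rows, Theorem~\ref{thm:optimal}(i) excludes $k\geq4$ and Theorem~\ref{thm:optimal}(ii) excludes $k=3$, so the optimal period is two.

\begin{table}[h]
\centering
\caption{Per-step factors on the covering tree, computed from the formulas above.}\label{tab:ex}
\begin{tabular}{cccccc}
\toprule
$(d_1,d_2)$&$\lambda$&$\varrho_1$&$\varrho_2$&$2^{-1/4}\lambda$&$k_*$\\
\midrule
$(4,4)$&0.866&0.661&0.644&0.728&2\\
$(9,2)$&0.629&0.665&0.500&0.529&2\\
\bottomrule
\end{tabular}
\end{table}

In the first row, $\varrho_1=\sqrt7/4$ is the Alon--Boppana bound for degree eight. By Corollary~\ref{cor:uniform}, two large random $4$-regular layers with $k=2$ therefore have a smaller per-step factor than equal-neighbor averaging on any static $8$-regular network of the same size. They also exchange a quarter fewer messages.

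The second row has the mean degrees of family F2 in \cite{talebi}. That family has an irregular first layer and only $60$ agents, so our theorems do not apply to it. Nevertheless, its reported medians are ordered in the same way: $0.583$ for layer~1 alone, $0.642$ for $k=1$, and $0.480$ for $k=2$.

\section{Conclusions}\label{sec:concl}

We determined the limiting convergence rate of periodically switching opinion dynamics on random lifts that satisfy Assumption~\ref{as:base}. The main step was a sharp lower bound on the spectral radius of non-normal polynomials in random permutation matrices. For random regular layers, the resulting formulas show that the best period is one or even, that it beats the Alon--Boppana bound of the first layer, and that it follows a two-thirds power law in the ratio of the degrees.

Theorem~\ref{thm:general} does not cover the case $r_{\rm ret}<r_{\rm loc}=r$. Settling that case would extend Theorem~\ref{thm:lift} to agents who are isolated in layer~1. It also remains open whether an unevenly spaced activation schedule can be faster than the best fixed period.

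\begin{thebibliography}{99}
\bibitem{talebi} A. Talebi, Opinion dynamics on switching networks, arXiv:2407.17749, 2024.
\bibitem{degroot} M. H. DeGroot, Reaching a consensus, J. Amer. Statist. Assoc. 69 (1974) 118--121.
\bibitem{friedman08} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).
\bibitem{nilli} A. Nilli, On the second eigenvalue of a graph, Discrete Math. 91 (1991) 207--210.
\bibitem{bc} C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190 (2019) 811--875.
\bibitem{ot} A. Olshevsky, J. N. Tsitsiklis, Convergence speed in distributed consensus and averaging, SIAM J. Control Optim. 48 (2009) 33--55.
\bibitem{sn} R.-A. Shiu, P. Naghizadeh, Coordination games on multiplex networks: consensus, convergence, and stability of opinion dynamics, arXiv:2603.07633, 2026.
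\bibitem{cm} G. Cohen, G. Maor, Random walks on rotating expanders, in: Proc. 55th ACM Symposium on Theory of Computing, 2023.
\bibitem{ar} V. L. Alev, S. Rao, Rotating walks, derandomized squares, and permutation conjugated walks, arXiv:2611.13693, 2026.
\bibitem{hl} U. Haagerup, F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, J. Funct. Anal. 176 (2000) 331--367.
\bibitem{clz} S. Coste, G. Lambert, Y. Zhu, The characteristic polynomial of sums of random permutations and regular digraphs, arXiv:2204.00524, 2022.
\bibitem{hh} Y. He, J. Huang, The oriented Kesten--McKay law for random regular digraphs, arXiv:2609.05297, 2026.
\bibitem{bz} C. Bordenave, Y. Zhu, A second eigenvalue lower bound for the directed configuration model, arXiv:2611.07104, 2026.
\bibitem{cgtv} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel, A new approach to strong convergence, arXiv:2405.16026, 2024.
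\bibitem{nica} A. Nica, On the number of cycles of given length of a free word in several random permutations, Random Structures Algorithms 5 (1994) 703--730.
\bibitem{lp} N. Linial, D. Puder, Word maps and spectra of random graph lifts, Random Structures Algorithms 37 (2010) 100--135.
\bibitem{safin} S. R. Safin, Powers of sets in free groups, Sb. Math. 202 (2011) 1661--1666.
\bibitem{ds} T. Delzant, M. Steenbock, Product set growth in groups and hyperbolic geometry, J. Topol. 13 (2020) 1183--1215.
\bibitem{haagerup} U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, Invent. Math. 50 (1979) 279--293.
\bibitem{friedman03} J. Friedman, Relative expanders or weakly relatively Ramanujan graphs, Duke Math. J. 118 (2003) 19--35.
\bibitem{mckay} B. D. McKay, The expected eigenvalue distribution of a large regular graph, Linear Algebra Appl. 40 (1981) 203--216.
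\bibitem{gjkw} C. Greenhill, S. Janson, J. H. Kim, N. C. Wormald, Permutation pseudographs and contiguity, Combin. Probab. Comput. 11 (2002) 273--298.
\end{thebibliography}

\end{document}
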